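# The Fixpoint Calculus of Calls and Returns versus Monadic Second-Order Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** VP-$\mu$, also called NT-$\mu$, is a fixpoint calculus for nested trees, that is, computation trees in which calls are linked to their matching returns. Alur, Chaudhuri and Madhusudan conjectured in 2006 that monadic second-order logic (MSO) over nested trees does not capture VP-$\mu$. We show that, over ordered nested trees with at most two children per node, this is a question of complexity theory. Every VP-$\mu$ sentence is MSO-definable if and only if every VP-$\mu$ sentence can be evaluated on finite nested trees in the linear-time hierarchy LinH. The conjecture is true if PH $\neq$ PSPACE, and it is false if LinH equals alternating linear time. An unconditional proof would therefore separate LinH from linear space. As an application, unless PH = PSPACE, no extension of the temporal logic BCARET by MSO-definable operators captures VP-$\mu$.

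## 1 Introduction

Specifications of recursive programs often relate a procedure call to the point where it returns. In linear time, such specifications can be written in CARET [6]. In branching time, Alur, Chaudhuri and Madhusudan introduced the calculus VP-$\mu$ [3,4,5]. It has the same expressive power as alternating parity automata on nested trees, and its model-checking problem for Pushdown Systems (PDSs) is decidable. Its formulas are hard to write, however. For this reason Nguyen and Touili [19] proposed BCARET, which adds to CTL operators that step from a call to its return points. A related logic was defined in [12].

The two kinds of logic differ in what their formulas denote. A BCARET formula denotes a set of nodes. A VP-$\mu$ formula denotes a set of *summaries*, each made of a node and some sets of return points. It is natural to ask whether summaries are needed. One could try instead to enrich BCARET with past operators, path formulas, ordinary fixpoints or propositional quantifiers. All these extensions stay within MSO over nested trees, so the question is whether MSO captures VP-$\mu$.

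The corresponding inclusion holds on ordinary trees and on nested words [9]. On nested trees, MSO is so strong that its model-checking problem for PDSs is undecidable [4]. Nevertheless, it was conjectured in [4] that MSO does not capture VP-$\mu$. To our knowledge the conjecture has remained open. Later work concerns weaker logics. Kartzow [13] studied first-order logic on nested pushdown trees, and [2] separates a visibly pushdown fixpoint logic from the modal $\mu$-calculus and from a dynamic logic.

In this work, we show that the conjecture is equivalent to a complexity lower bound. Our nested trees are infinite and ordered, with at most two children per node. We prove that the following statements are equivalent (Theorem 5):

- MSO captures VP-$\mu$ on all nested trees;
- MSO captures VP-$\mu$ on finite nested trees;
- every VP-$\mu$ sentence can be evaluated on finite nested trees in LinH.

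We also place these statements between the linear and the polynomial version of the same collapse:

$$\mathrm{LinH}=\mathrm{ATIME}(n)\quad\Longrightarrow\quad \text{VP-}\mu\subseteq\mathrm{MSO}\quad\Longrightarrow\quad \mathrm{PH}=\mathrm{PSPACE}.$$

The second implication proves the conjecture under a standard assumption. The witness has one least fixpoint and one marker. The first implication shows what it would take to remove the assumption: any proof of the conjecture separates LinH from linear space. That is the long-standing question of whether every linear-space predicate is rudimentary.

The second implication is a short reduction. Hardness for a fixed formula is known for higher-order modal fixpoint logics on finite graphs [7], but we need it on explicitly given nested trees. The first implication takes most of the paper. An MSO formula can guess only a constant number of bits per node, and a nested tree has no built-in arithmetic. We cut an arbitrary nested tree into finite regions that are large enough to store their own summaries, and so well connected that one fixed MSO formula can count in all of them.

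We borrow several ideas. The game with claims is Walukiewicz's [23]. Decomposition into highly connected parts is used algorithmically in [15], and definable decompositions of bounded width are built in [8]. Our formula must handle all widths at once. Iterated binary counters are classical, and are used for MSO on grids in [16]. The form of the result recalls the theorem of Abiteboul and Vianu [1].

Sections 2 and 3 present nested trees and the two logics. Section 4 proves the conditional separation. Section 5 constructs the decomposition, and Section 6 uses it to translate VP-$\mu$ into MSO under the complexity hypothesis. Section 7 returns to BCARET, and Section 8 concludes.

## 2 Nested Trees: A model for the computations of recursive programs

**Definition 1.** A *nested tree* is an ordered tree in which every node has one or two children and is labelled by a subset of a finite set $AP$. Every edge has a tag $call$, $ret$ or $int$, and:

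- no path from the root contains more $ret$ edges than $call$ edges;
- if one edge leaving a node is a $call$ edge, then all edges leaving it are.

The labelled PDSs of [19] whose internal rules preserve the stack height unfold into such trees, once internal steps are inserted to give them this shape.

### 2.1 Jump edges and abstract successors

Every node counts as its own ancestor and descendant. Two nodes are *incomparable* if neither is an ancestor of the other. The *level* $\ell(v)$ is the number of $call$ edges minus the number of $ret$ edges on the path from the root to $v$.

A $ret$ edge matches the last unmatched $call$ edge before it. We draw a *jump edge* from the source $c$ of that $call$ edge to the target $r$ of the $ret$ edge, and we call $r$ a *return point* of $c$. Thus $\ell(r)=\ell(c)$.

The *pending calls* of $v$ are the sources of the $call$ edges that are unmatched on the path to $v$. There is one at each of the levels $0,\dots,\ell(v)-1$. The *abstract successors* of a node with $call$ edges are its return points. Those of any other node are its children along $int$ edges.

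### 2.2 Finite nested trees and linear time

A node is *blank* if its subtree is the full binary tree with empty labels and $int$ edges. A nested tree is *finite* if it has finitely many non-blank nodes. Its *code* lists these nodes in preorder. The letter of a node gives its label, the tags of its outgoing edges, and which children are blank. Every finite nested tree is the unfolding of a PDS, with one control location for each non-blank node and constantly many others.

$\mathrm{ATIME}(n)$ is the class of languages accepted by alternating multitape Turing machines in time $O(n)$. LinH is the subclass in which the number of alternations is bounded. We have $\mathrm{LinH}\subseteq\mathrm{ATIME}(n)\subseteq\mathrm{DSPACE}(n)$ [10].

**Theorem 1.**

(a) [17,24] A language is in LinH iff it is definable in MSO over words with order and addition on positions.

(b) [18,24] Every language decidable in logarithmic space is in LinH.

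By (b), LinH is closed under logspace reductions with output of linear length: one guesses the output and checks it.

## 3 Logics of Calls and Returns: MSO and VP-$\mu$

### 3.1 Monadic second-order logic

MSO quantifies over nodes and sets of nodes. It has predicates for the labels, the first and second child, the tags and the jump edges. The ancestor relation, the preorder and finiteness of sets are definable. A node has at most one incoming tree edge and one incoming jump edge, so MSO can also quantify over sets of edges.

**Lemma 1.** The codes of the finite nested trees satisfying a given MSO sentence form a language in LinH.

*Proof.* The maximal blank subtrees are copies of one structure, and each meets the rest of the tree only at its root. By the composition method [21], the sentence can be replaced by an MSO sentence about the non-blank nodes and these roots. Put it in prenex form. Each variable is guessed as $O(n)$ bits, where $n$ is the length of the code. The validity of the code and the atomic formulas are checked in logarithmic space, using counters. Now apply Theorem 1(b). ∎

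### 3.2 VP-$\mu$ and alternating automata

We refer to [3,5] for the full calculus, and recall the operators with one marker $R_1$ that Section 4 uses. Let $Ret(s)$ be the set of descendants of $s$ that are return points of its innermost pending call. This set is empty at level $0$. A formula is evaluated at a summary $(s,U)$ with $U\subseteq Ret(s)$:

- $(s,U)\models\langle ret\rangle R_1$ iff $s$ has a $ret$ edge to a node of $U$.
- $(s,U)\models[loc]\psi$ iff $(t,U\cap Ret(t))\models\psi$ for every $int$ edge from $s$ to $t$.
- $(s,U)\models\langle call\rangle\psi\{\chi\}$ iff there are a $call$ edge from $s$ to $t$ and a set $V\subseteq Ret(t)$ such that $(t,V)\models\psi$ and $(r,U\cap Ret(r))\models\chi$ for all $r\in V$.

Propositions are read at $s$, and fixpoint variables range over sets of summaries. A *sentence* has no free variable or marker, and is evaluated at the root.

**Definition 2.** An *alternating parity automaton* $\mathcal A$ has a finite set $Q$ of states, an initial state $q_0$ and priorities $pr:Q\to\{0,\dots,d\}$. For every state and label it has a transition formula. This is a positive Boolean combination of $true$, $false$, $\langle t\rangle q'$ and $[t]q'$, where $q'\in Q$ and $t$ is $int$, $call$ or $(ret,\gamma)$ with $\gamma\in Q$.

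In the *acceptance game*, a position consists of a node $v$, a state and a stack in $Q^{\ell(v)}$. Play starts at the root in state $q_0$. In the current transition formula, Eve resolves disjunctions and Adam resolves conjunctions. At $\langle t\rangle q'$ Eve, and at $[t]q'$ Adam, moves along an edge with the required tag, and the state becomes $q'$. A $call$ move pushes the old state. A move $(ret,\gamma)$ requires $\gamma$ on top of the stack and pops it.

Eve wins at $true$ and loses at $false$, and a player who cannot move loses. Eve wins an infinite play iff the least priority seen infinitely often is even. The tree is accepted iff she has a winning strategy.

**Theorem 2.** [4,5] VP-$\mu$ sentences and alternating parity automata define the same sets of nested trees.

**Lemma 2.** The codes of the finite nested trees satisfying a given VP-$\mu$ sentence form a language in $\mathrm{ATIME}(n)$.

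*Proof.* Check the code by a depth-first traversal. Then play the acceptance game, with the stack on a work tape. The input head moves only to the right. To reach a second child, it skips the first subtree using a unary counter. At a blank node the winner depends only on the state. ∎

## 4 Evaluating Quantified Boolean Formulas with the Stack

Let $\Psi=\mathsf Q_1x_1\cdots\mathsf Q_nx_n\,(D_1\wedge\dots\wedge D_m)$ be a quantified Boolean formula whose $D_j$ are clauses, with $n,m\geq1$. We build a finite nested tree $T_\Psi$ as follows.

- A path of $call$ edges leads from the root through $s_0,s_1,\dots,s_n$. The node $s_{i-1}$ is labelled $ex$ or $all$ according to $\mathsf Q_i$.
- The node $s_n$ is the root of a full binary tree of $int$ edges with $m$ leaves. Its inner nodes are labelled $and$, and its leaves are labelled $cl$.
- A path of $ret$ edges leads from the $j$-th leaf through $r_{j,n},\dots,r_{j,1}$. For $b\in\{0,1\}$, the node $r_{j,i}$ is labelled $lit_b$ iff setting $x_i=b$ satisfies a literal of $D_j$.
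- Blank children are added until every node has two children. They are attached by $call$ edges where Definition 1 requires it, and by $int$ edges elsewhere.

Thus $Ret(s_i)=\{r_{1,i},\dots,r_{m,i}\}$ for $i\geq1$, and $Ret(s_0)=\emptyset$. Define

$$\theta_b=\langle call\rangle X\{lit_b\vee\langle ret\rangle R_1\},$$

$$\psi=\mu X.\,\big(ex\wedge(\theta_0\vee\theta_1)\big)\vee\big(all\wedge\theta_0\wedge\theta_1\big)\vee\big(and\wedge[loc]X\big)\vee\big(cl\wedge\langle ret\rangle R_1\big),$$

$$\varphi_{\rm qbf}=\langle call\rangle\psi\{false\}.$$

Intuitively, each call chooses the value of one variable, and the marker holds the clauses that are already satisfied.

To check this, let $J\subseteq\{1,\dots,m\}$, with $J=\emptyset$ if $i=0$. Let $\Psi_{i,J}$ be obtained from $\Psi$ by deleting the first $i$ quantifiers, all literals on $x_1,\dots,x_i$, and the clauses with index in $J$. We claim that

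$$(s_i,\{r_{j,i}\mid j\in J\})\models\psi\quad\text{iff}\quad\Psi_{i,J}\text{ is true.}$$

We use downward induction on $i$. For $i=n$, both sides say that $J=\{1,\dots,m\}$. For $i<n$, let $J_b$ consist of $J$ and the indices of the clauses satisfied by $x_{i+1}=b$. With the marking inherited from $s_i$, the node $r_{j,i+1}$ satisfies $lit_b\vee\langle ret\rangle R_1$ iff $j\in J_b$. The truth of $\Psi_{i+1,J'}$ is monotone in $J'$. So $\theta_b$, with $\psi$ in place of $X$, holds iff $\Psi_{i+1,J_b}$ is true. The claim follows.

Hence $T_\Psi\models\varphi_{\rm qbf}$ iff $\Psi$ is true. The code of $T_\Psi$ is computable in polynomial time, and the truth of $\Psi$ is PSPACE-complete [22]. Since $\mathrm{LinH}\subseteq\mathrm{PH}$, Lemmas 1 and 2 give:

**Theorem 3.** Deciding whether a finite nested tree satisfies $\varphi_{\rm qbf}$ is PSPACE-complete. Unless PH = PSPACE, no MSO sentence agrees with $\varphi_{\rm qbf}$ on all finite nested trees.

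## 5 Decomposing Nested Trees

This section uses no complexity assumption. A function is *elementary* if it is bounded by a tower of exponentials of fixed height. None of our bounds depends on the tree.

We work with *normal* nested trees, in which every $call$ or $ret$ edge is the only edge leaving its source. These sources are *call nodes* and *exit nodes* respectively. The other nodes are *internal*.

Let $Ctx(v)$ be the set of nodes reachable from $v$ by zero or more abstract-successor steps. These are the descendants of $v$ of level $\ell(v)$ that are reached without visiting a smaller level. They have the same pending calls as $v$.

The *exits of* $v$ are the exit nodes in $Ctx(v)$. A path from $v$ to a smaller level passes through an exit of $v$. Distinct exits of $v$ are incomparable, and so are distinct abstract successors.

The *drop* of $v$ is $\ell(v)$ minus the least level of a descendant of $v$. It does not increase along abstract-successor steps.

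### 5.1 Scales and pieces

For a node $v$ that is not an exit node, define:

- $\kappa(v)$, the largest $k\geq0$ such that $v$ has at least $k$ exits of drop at least $k$;
- $\lambda(v)$, the largest $k$ such that two distinct abstract successors of $v$ have drop at least $k$, or $0$ if $v$ has fewer than two abstract successors;
- the *scale* $\sigma(v)=\min(\kappa(v),\lambda(v))$.

The *holes* of a node are defined in three cases.

- If $\kappa(v)\leq\lambda(v)$, then $v$ is *wide*. Its holes are its exits of drop greater than $\sigma(v)$. There are at most $\sigma(v)$ of them, by maximality of $\kappa(v)$.
- If $\lambda(v)<\kappa(v)$, then $v$ is *narrow*, and it has an exit of drop greater than $\sigma(v)$. Walk along abstract successors towards such an exit. The only hole of $v$ is the first node $x$ that is an exit node or has $\lambda(x)>\sigma(v)$. Each earlier node has just one abstract successor of drop greater than $\sigma(v)$, so $x$ does not depend on the chosen exit.
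- If $v$ is an exit node, we put $\sigma(v)=0$, and its only hole is its child.

The *piece* $P(v)$ consists of the descendants of $v$ that are not descendants of a hole. The *floor* of $v$ is $fl(v)=\ell(v)-\sigma(v)$. The *window* $win(v)$ consists of the $\sigma(v)$ pending calls of $v$ whose level is at least $fl(v)$.

If $v$ is not an exit node, its holes lie in $Ctx(v)\setminus\{v\}$ and have drop greater than $\sigma(v)$. Moreover, every exit of $v$ of drop greater than $\sigma(v)$ is a descendant of a hole. Therefore *every node of $P(v)$ has level at least $fl(v)$*.

**Lemma 3.** If $u\in P(v)$, then $fl(u)\geq fl(v)$ and $P(u)\subseteq P(v)$.

*Proof.* This is clear if $u=v$ or $u$ is an exit node, so assume otherwise. If no hole of $v$ is a descendant of $u$, then all descendants of $u$ are in $P(v)$. Both claims follow, because $\sigma(u)$ is at most the drop of $u$.

So let $u$ lie on the path from $v$ to a hole, and put $j=\ell(u)-\ell(v)\geq0$. Call $y\in Ctx(u)$ *deep* if its drop exceeds $\sigma(v)+j$. A deep node has a descendant of level less than $fl(v)$. It is therefore an ancestor of an exit of $v$ of drop greater than $\sigma(v)$.

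- If $v$ is wide, distinct deep exits of $u$ are ancestors of distinct holes. So there are at most $\sigma(v)$ of them, and $\kappa(u)\leq\sigma(v)+j$.
- If $v$ is narrow with hole $x$, a deep abstract successor $y$ of $u$ is comparable with $x$. The nodes strictly between $u$ and $y$ have level greater than $\ell(u)\geq\ell(x)$, so $y$ is an ancestor of $x$. There is at most one such $y$, and $\lambda(u)\leq\sigma(v)+j$.

In both cases $fl(u)\geq fl(v)$.

Suppose now that $P(u)\not\subseteq P(v)$. Then $P(u)$ contains a hole $x$ of $v$. This hole has a descendant of level less than $fl(u)$, so some hole $x'$ of $u$ is a proper descendant of $x$. Since $x'\in Ctx(u)$, we get $j=0$, and $x$ lies on the abstract path from $u$ to $x'$.

In particular $x$ is not an exit node. So $v$ is narrow, $u$ lies on its walk, and $\lambda(u)\leq\sigma(v)<\lambda(x)$. All exits of $v$ of drop greater than $\sigma(v)$ are exits of $u$, so $\kappa(u)\geq\kappa(v)>\lambda(u)$. Thus $u$ is narrow, and its walk stops at $x$ or earlier. This contradicts the choice of $x'$. ∎

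For a node $z$ other than the root, let $v$ be its nearest proper ancestor with $z\in P(v)$. It exists because the piece of the root is the whole tree. We call $z$ a *part* of $v$. This defines the *piece tree*, which has the same nodes as the nested tree. By Lemma 3, $P(v)$ is the set of descendants of $v$ in the piece tree. The pieces of the parts of $v$ therefore partition $P(v)\setminus\{v\}$.

A *chain* is a sequence of nodes, each of which is a hole of the previous one. Along a chain no pending call is added. The level decreases by one after an exit node and is otherwise unchanged.

**Lemma 4.**

(a) In a chain of nodes of scale at most $s$, any $s+3$ consecutive nodes include an exit node.

(b) If $z$ is a part of $v$, then $\sigma(z)\leq\sigma(v)+1$, and the pending calls of $z$ of level at least $fl(v)$ belong to $win(v)\cup\{v\}$.

(c) The number of parts of $v$ is bounded by an elementary function of $\sigma(v)$.

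*Proof.* (a) Otherwise the first $s+2$ of these nodes are narrow, since the holes of wide nodes are exit nodes. Their scales then increase strictly, which is impossible.

(b) The parent of $z$ in the nested tree is $v$, or it lies in the piece of another part, of which $z$ is a hole. So $z$ ends a chain of parts that starts at a child of $v$. Hence $\ell(z)\leq\ell(v)+1$, and every pending call of $z$ is $v$ or a pending call of $v$. Now use $fl(z)\geq fl(v)$.

(c) Put $s=\sigma(v)$. The parts lie on $s+2$ levels, so a chain of parts contains at most $s+2$ exit nodes. By (a) and (b), its length is at most $(s+3)(s+4)$. There are at most two children of $v$ from which to start, and at most $s+2$ choices at each step. ∎

### 5.2 Connectivity of pieces

Let $G$ be the undirected graph of tree edges and jump edges. Suppose that $y\in Ctx(v)$ has drop at least $k$. A *$k$-descent* from $y$ is a path along child edges from $y$ that ends when it first reaches level $\ell(v)-k$. It contains a return point of each of the $k$ innermost pending calls of $v$, so it is adjacent in $G$ to all of them. Descents from incomparable nodes are disjoint.

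**Lemma 5.** If $S$ is a set of fewer than $\sigma(v)$ nodes, then $win(v)\setminus S$ lies in one component of $G-S$.

*Proof.* Since $\kappa(v)\geq\sigma(v)$, there are $\sigma(v)$ disjoint $\sigma(v)$-descents from exits of $v$. One of them avoids $S$. ∎

We denote this component by $Z_S(v)$. The next lemma says that a small set $S$ can cut off only a few nodes and a few pieces of small scale.

**Lemma 6.** Let $|S|=k$ and $\sigma(v)\geq k+2$. Then $P(v)\setminus Z_S(v)$ is covered by single nodes and by pieces $P(z)$ with $z\in P(v)$ and $\sigma(z)<k+2$. Their total number is bounded by an elementary function of $k$.

*Proof.* Put $m=k+2$ and $Z=Z_S(v)$. Call $u\in P(v)$ *big* if all nodes on the piece-tree path from $v$ to $u$ have scale at least $m$. Call a node *small* if it is a part of a big node and has scale less than $m$. The big nodes and the pieces of the small nodes partition $P(v)$.

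**1.** *If $u$ is big, then $win(u)\setminus S\subseteq Z$.*

This holds for $v$. If $z$ is a big part of $u$, then $win(z)\subseteq win(u)\cup\{u\}$ by Lemmas 3 and 4(b). The two windows share at least $m-1>k$ nodes, so they share a node outside $S$. Lemma 5 passes the claim from $u$ to $z$.

**2.** *At most $k+k^2(m+2)$ big nodes lie outside $Z$.*

Let $u\notin Z\cup S$ be big. It has two abstract successors $u_1,u_2$ of drop at least $m$, and they are its neighbours in $G$. Take an $m$-descent from each. By step 1, both descents are adjacent to $Z$. So they contain nodes $s_1,s_2\in S$ respectively.

Let $g$ be the nearest common ancestor of $s_1$ and $s_2$. If $u$ is internal, then $u=g$. If $u$ is a call node, then $g$ lies strictly between $u$ and $u_1$, so $u$ is a pending call of $g$. In this case the least level $\mu$ on the path from $g$ to $s_1$ satisfies $\ell(u)-m\leq\mu\leq\ell(u)$. As $g$ has one pending call per level, each pair $(s_1,s_2)$ leaves at most $m+2$ possibilities for $u$ in all.

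**3.** *Few small nodes $z$ satisfy $P(z)\not\subseteq Z$.*

Call a node *bad* if it is big and outside $Z$, or if it is small and its piece meets $S$. There are at most $B=2k+k^2(m+2)$ bad nodes.

Consider a small exit node that is a part of $u$. Its child is in $P(u)$ or is a hole of $u$, so it has level at least $fl(u)$. By Lemma 4(b), this child is a return point of a call in $win(u)\cup\{u\}$. By steps 1 and 2, at most $B$ of the calls obtained in this way lie outside $Z$.

Now let $z$ be small with $P(z)\not\subseteq Z$. The parent of a small node in the nested tree is big, or it lies in the piece of another small node. Going backwards, we obtain a chain $z_r,\dots,z_0=z$ of small nodes such that the parent $z_{r+1}$ of $z_r$ is big. Put $L=(B+1)(m+2)$. We claim that some $z_i$ with $i\leq L$ is bad.

Otherwise the pieces of $z_0,\dots,z_{\min(r,L)}$ form a connected set that avoids $S$.

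- If $r<L$, this set is adjacent to $z_{r+1}\in Z$.
- If $r\geq L$, then $z_L,\dots,z_1$ include $B+1$ exit nodes by Lemma 4(a). Their children belong to the set, and they are return points of calls of $B+1$ different levels. One of these calls is in $Z$.

Both cases give $P(z)\subseteq Z$, a contradiction. So $z$ is reached from a bad node in at most $L$ steps, each to a child or a hole, with at most $m$ choices per step. There are at most $Bm^{L+1}$ such nodes $z$. ∎

### 5.3 Checkpoints and regions

Fix an integer $a\geq2$ and put $N(s)=a^{s+1}$. This will be the number of nodes needed to store the summaries of a piece of scale $s$.

Let $C$ be a set of nodes, called *checkpoints*. For every node $v$, define:

- the *region* $Reg(v)$, the set of $y\in P(v)\setminus\{v\}$ with no checkpoint strictly between $v$ and $y$ in the piece tree;
- $W(v)$, defined in the same way with at most one checkpoint strictly between;
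- the *workspace* $\Omega(v)$, which consists of $win(v)$, the node $v$, its holes and $W(v)$.

The regions of distinct checkpoints are disjoint. The set $W(v)$ is the disjoint union of $Reg(v)$ and the regions of the checkpoints in $Reg(v)$.

We choose $C$ so that, for every node $v$,

$$v\in C\quad\text{iff}\quad|Reg(v)|\geq N(\sigma(v)).\tag{1}$$

The right-hand side depends only on proper descendants of $v$ within distance $N(\sigma(v))$ in the piece tree. There are finitely many of these, by Lemma 4(c). For every $n$, we can satisfy (1) on the first $n$ generations of the piece tree by working upwards. By compactness, some $C$ satisfies (1) everywhere.

**Size.** A part $z$ of $v$ contributes itself to $Reg(v)$. If $z\notin C$, it also contributes fewer than $N(\sigma(z))$ further nodes. By Lemma 4, $|Reg(v)|$ is elementary in $\sigma(v)$. Every $u\in Reg(v)$ has $\sigma(u)\leq\sigma(v)+|Reg(v)|$. So $|W(v)|$ and $|\Omega(v)|$ are elementary in $\sigma(v)$ as well.

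**Connectivity.** Let $|S|=k\leq\sigma(v)-2$, and count the nodes of $\Omega(v)$ outside $Z_S(v)$. At most $k$ of them are in the window. At most $k+1$ are holes, because a narrow node has one hole and the holes of a wide node have disjoint $\sigma(v)$-descents.

The others are covered as in Lemma 6. For each piece $P(z)$ of that cover, $W(v)\cap P(z)\subseteq\{z\}\cup W(z)$. Since $\sigma(z)<k+2$, this set has size elementary in $k$. We have proved:

**Theorem 4.** For every $a\geq2$ there is an elementary function $F$ such that every normal nested tree has a set $C$ of checkpoints with the following properties.

(C1) $|Reg(v)|\geq N(\sigma(v))$ for every $v\in C$.

(C2) $|\Omega(v)|\leq F(\sigma(v))$ for every node $v$.

(C3) $|\Omega(v)\setminus Z_S(v)|\leq F(|S|)$ for every node $v$ and every set $S$ with $|S|\leq\sigma(v)-2$.

## 6 From VP-$\mu$ to MSO

### 6.1 Counting in a workspace

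Two finite sets of nodes are *linked* if vertex-disjoint paths of $G$, possibly of length zero, join them bijectively. Linked sets have the same size. Being linked is MSO-definable: some subgraph contains both sets, and each of its components has exactly one node of each.

**Lemma 7.** Any two subsets of $win(v)$ of equal size are linked. Windows, holes, pieces and the piece tree are MSO-definable. Given $C$, so are regions and workspaces.

*Proof.* The first claim follows from Lemma 5 and Menger's theorem.

For the others, represent a number $k\leq\ell(v)$ by the set $K$ of the $k$ innermost pending calls of $v$. A node $y\in Ctx(v)$ has drop at least $k$ iff every call in $K$ has a return point among the descendants of $y$. This lets us express $\lambda(v)\geq k$.

Next, $\kappa(v)\geq k$ iff $K$ is linked to a set of exits of $v$ of drop at least $k$. Indeed, from the $i$-th such exit we can follow an $i$-descent and then a jump edge. The remaining definitions translate directly. ∎

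Let $\eta(X,X')$ be a formula, possibly with parameters, on the subsets of a finite ordered set. It is *sound* if it implies $|X|=|X'|$. It is *complete up to $t$* if it holds whenever $|X|=|X'|\leq t$.

**Lemma 8.** From an MSO formula $\eta$ one can build an MSO formula $\eta^+$ with the following properties. If $\eta$ is sound, so is $\eta^+$. If $\eta$ is also complete up to $t\geq1$, then $\eta^+$ is complete up to $2^t$.

*Proof.* The formula $\eta^+$ cuts each of $X$ and $X'$ into consecutive groups followed by a remainder, and writes a bit on each element of each group. It requires the following.

- The two remainders are related by $\eta$.
- Any two groups, from either set, are related by $\eta$, and every prefix of one is related to a prefix of the other. This lets us compare their bit strings position by position.
- The groups of $X$ carry distinct strings, so do those of $X'$, and the same strings occur on both sides.

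These conditions imply $|X|=|X'|$. For completeness, use groups of size $t$. ∎

**Lemma 9.** For every elementary $F$ there is an MSO formula $eq(v,\Omega,X,X')$ with the following properties. It is sound on every finite set $\Omega$ consisting of $win(v)$ and some descendants of $v$. If $\Omega$ satisfies (C2) and (C3) in place of $\Omega(v)$, then $eq$ defines equality of size on all subsets of $\Omega$.

*Proof.* Put $Y=win(v)$ and $s=|Y|$. Order $\Omega$ by preorder, so that $Y$ comes first. We may assume that $F$ is nondecreasing and $F(k)>k$. By Lemma 7 we can compare the sizes of subsets of $Y$. So a formula can quantify over numbers $k\leq s$, represented by initial segments of $Y$.

The plan is to give each node a name with one digit per scale. Every digit is defined directly by the same formula, so the quantifier depth does not grow with the number of scales.

**1. Blocks.** Call a set *independent* if it is linked to a subset of $Y$. These are the independent sets of a matroid [20]. In particular, an independent set can be extended by an element of any larger independent set.

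For $1\leq k\leq s$, partition $\Omega$ into *$k$-blocks*. Each node of $Y$ is a block. The rest of $\Omega$ is cut from left to right into shortest intervals containing an independent set of size $k$. What remains at the end, if anything, is one *incomplete* block.

Let $H_k\supseteq Y$ be the set of last nodes of the complete blocks. It is MSO-definable from $k$. The $1$-blocks are singletons, since $G$ is connected.

Suppose that (C3) holds and $k<s$. By Menger's theorem, an interval containing no independent set of size $k$ is separated from $Y$ by fewer than $k$ nodes. It then has at most $F(k)$ elements. So every $k$-block has at most $F(k)+1$ elements.

**2. Counting blocks.** A *transversal* of $X\subseteq H_k$ consists of one node from each block whose last node is in $X$. If $|X|\leq k$, there is an independent transversal. To find it, start with $X\cap Y$ and treat the other blocks one at a time, using the extension property.

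Let $\eta_k(X,X')$ say that $X$ and $X'$ have transversals linked to subsets of $Y$ of equal size. This is one formula with parameter $k$. It is sound on $H_k$ and complete up to $k$. As $F$ is elementary, a number of applications of Lemma 8 that does not depend on $k$ makes it complete up to $F(k+1)$. Call the result $\eta_k^*$.

**3. Names.** Let $X\subseteq\Omega$ and $1\leq t\leq s$. For $x\in X$, define $t$ digits.

- For $k<t$, $d_k(x)$ is the number of nodes of $H_k$ that lie strictly before $x$ in its $(k+1)$-block.
- $d_t(x)$ is the number of $t$-blocks that meet $X$ and lie before the $t$-block of $x$.

The *name* of $x$ is $(d_1(x),\dots,d_t(x))$. Two nodes of $X$ with the same last digit lie in the same $t$-block. Two nodes in the same $(k+1)$-block with the same $k$-th digit lie in the same $k$-block. Hence distinct nodes of $X$ have distinct names.

Each $d_k(x)$ is the size of a definable subset of $H_k$. Since $Y\subseteq H_k$, we can compare it with a subset of $Y$ by means of $\eta_k^*$.

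**4. Counting small sets.** A *table* is an initial segment of $Y$ cut into rows, each of which is cut into $t$ nonempty fields. A field of length $i+1$ represents the number $i$. A table is specified by three sets, and it is definable that a field is the $k$-th of its row.

A node $x$ *matches* a row if, for every $k\leq t$, the formula $\eta_k^*$ confirms that the $k$-th field represents $d_k(x)$. A table *lists* $X$ if its rows represent distinct tuples, every node of $X$ matches a row, and every row is matched. By step 3 and soundness, such a table has exactly $|X|$ rows.

Let $\eta(X,X')$ say that $X$ and $X'$ are both empty, or are both singletons, or are listed, for some $t$, by tables with equally many rows. This formula is always sound.

Assume now (C2) and (C3). Suppose that $t\geq1$, $t^2(F(t)+1)\leq s$ and $|X|\leq t$. By step 1, $d_k(x)\leq F(k+1)$ for $k<t$, and clearly $d_t(x)<t$. So all digits can be confirmed, and a table listing $X$ fits in $Y$.

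Take the largest such $t$, or $t=1$ if there is none. Then $\eta$ is complete up to $t$, and

$$|\Omega|\leq F(s)\leq F\big((t+1)^2(F(t+1)+1)\big).$$

This bound is elementary in $t$. A fixed number of further applications of Lemma 8 gives $eq$. ∎

### 6.2 From the acceptance game to finite local games

Fix an automaton $\mathcal A$ with $|Q|\geq2$ and a normal nested tree. Put $\Lambda=2^{Q\times\{0,\dots,d\}}$, and take $a=|Q|\cdot|\Lambda|$ in the definition of $N$. In this subsection, $C$ is any set satisfying (C1) such that $\Omega(v)$ is finite for the root and for every checkpoint $v$. Exit nodes have empty regions, so they are not checkpoints.

While a play from a checkpoint $v$ stays in $P(v)$, it examines at most the top $\sigma(v)$ symbols of its initial stack. If it reaches a hole of $v$, the stack is again the initial one.

A *summary position* is a tuple $p=(v,q,\beta,\Theta)$ with $v\in C$, $q\in Q$, $\beta\in Q^{\sigma(v)}$ and $\Theta\in\Lambda^{\sigma(v)+1}$. The word $\Theta$ is a *claim*. Its letter $\Theta_i$ lists the pairs (state, least priority seen) with which Eve allows the play to reach the $i$-th hole of $v$ in preorder. Surplus letters are ignored. There is also an initial position $p_0=(\mathit{root},q_0,\epsilon,\emptyset)$.

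The *reduced tree* of $v$ consists of $v$, its region and its holes. The holes of $v$ are leaves. The children of a checkpoint $u\in Reg(v)$ are the holes of $u$. All other nodes keep their children. In other words, we contract $P(u)$ to $u$ for each checkpoint $u\in Reg(v)$.

The *local game* of $p$ is played on this finite tree. It starts at $v$ in state $q$ with stack $\beta$, and it records the least priority $j$ seen so far.

($\alpha1$) At $v$ and at nodes of $Reg(v)\setminus C$, play follows the acceptance game.

($\alpha2$) At the $i$-th hole of $v$ in state $q'$, play ends. Eve wins iff $(q',j)\in\Theta_i$.

($\alpha3$) At a checkpoint $u\in Reg(v)$ in state $q'$, Eve announces a claim $\Theta'\in\Lambda^{\sigma(u)+1}$. Adam has two options.

- He may *enter*. The local game ends with an entry of priority $j$ into $(u,q',\beta',\Theta')$, where $\beta'$ consists of the top $\sigma(u)$ stack symbols. These symbols exist by Lemma 3.
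- He may *skip*. He chooses a hole of $u$, say the $i$-th, and a pair $(q'',j')\in\Theta'_i$. Play continues at that hole in state $q''$ with the same stack, and $j$ becomes $\min(j,j')$.

The *summary game* starts with the local game of $p_0$. After each entry it continues with the local game of the position entered. Eve wins an infinite play iff the least entry priority that occurs infinitely often is even. The following argument is that of [23], with pieces in the role of procedure calls.

**Lemma 10.** Eve wins the acceptance game iff she wins the summary game.

*Proof.* Suppose that $f$ is a winning strategy in the acceptance game. In the summary game, Eve maintains a play consistent with $f$. At a checkpoint, she claims exactly the outcomes at its holes that continuations consistent with $f$ can produce. If Adam skips, she appends such a continuation.

She never loses by ($\alpha1$) or ($\alpha2$). In an infinite play, the entry priorities are the minima of consecutive segments of a play consistent with $f$. So she wins.

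Conversely, let $g$ be a winning strategy in the summary game. In the acceptance game, Eve maintains a summary play consistent with $g$. At a checkpoint $u$, she obtains her claim from $g$, saves the summary play, and proceeds as if Adam had entered.

Suppose that the real play reaches a hole of the checkpoint $u$ whose local game is current. The outcome belongs to her claim, since otherwise $g$ would lose by ($\alpha2$). She then cancels the entry: she restores the saved play and lets Adam skip with this outcome. She repeats this if the node is also a hole of the restored checkpoint. Throughout, $j$ is the least real priority since the current checkpoint, and the local stack is the top portion of the real stack.

A finite real play is therefore won by Eve. In an infinite real play, infinitely many entries are never cancelled, since otherwise a single local game would last forever. These entries form an infinite summary play consistent with $g$. Its priorities are the minima of consecutive segments of the real play, so Eve wins. ∎

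For sets $X_0,\dots,X_d$ of summary positions, say that $p$ is *good for $\bar X$* if Eve can force its local game to end in her win or in an entry of some priority $j$ into $X_j$. Let $\Phi(\bar X)$ be the set of summary positions that are good for $\bar X$. The operator $\Phi$ is monotone. By the fixpoint description of parity games [11], Eve's winning summary positions form the set

$$Win=\nu X_0.\,\mu X_1.\,\nu X_2\cdots\Phi(X_0,\dots,X_d).\tag{2}$$

She wins the summary game iff $p_0$ is good for $(Win,\dots,Win)$.

A checkpoint $v$ has exactly $N(\sigma(v))$ summary positions. By (C1), we can assign them in lexicographic order to the first nodes of $Reg(v)$ in preorder. We call these nodes *cells*. The regions of checkpoints are disjoint, so *a set of summary positions is a set of nodes*.

We describe a local game by a word $w(p,\bar X)$ with one position for each node of $\Omega(v)$. The window comes first. It is followed by the reduced tree in preorder, with $Reg(u)$ inserted in preorder after each checkpoint $u\in Reg(v)$. Each letter says which of these three roles its node has, and carries the following information.

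- For a node of the reduced tree: its label and kind, whether it is a checkpoint or a hole of $v$, whether it is a leaf, whether it is a last child, and whether it is the cell of $p$. No cell is marked for $p_0$.
- For a node of an inserted $Reg(u)$: whether it is among the first $\sigma(u)$ nodes of that region, and which of the sets $X_j$ contain it.

The alphabet depends only on $\mathcal A$.

**Lemma 11.** There are an automaton $\mathcal A'$ and a logspace map with output of linear length, both depending only on $\mathcal A$, with the following property. The map sends $w(p,\bar X)$ to the code of a finite nested tree that $\mathcal A'$ accepts iff $p$ is good for $\bar X$.

*Proof.* Let $p=(v,q,\beta,\Theta)$. The new tree starts with $\sigma(v)$ calls, whose labels make $\mathcal A'$ push $\beta$, and a node whose label gives $q$. It continues with the reduced tree. There $\mathcal A'$ simulates $\mathcal A$ and keeps $j$ in its state. The $i$-th hole of $v$ is labelled $\Theta_i$, which implements ($\alpha2$).

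Each checkpoint $u\in Reg(v)$, of scale $s$, is replaced by a gadget implementing ($\alpha3$). The gadget starts with $s+1$ calls. Before each call, Eve chooses a letter of $\Lambda$, which is pushed as part of the state. These letters form her claim $\Theta'$. Adam then chooses one of the following branches.

- *A lookup tree.* It pops the $s+1$ letters of $\Theta'$, and then the $s$ symbols of $\beta'$. Before each pop it branches over all possible values. Eve chooses a branch, and $\mathcal A'$ checks her choice against the popped symbol. The end of the branch for $(\beta',\Theta')$ is labelled $\{(q',j)\mid(u,q',\beta',\Theta')\in X_j\}$. Eve wins iff the current pair is in this set.
- *One path for each hole of $u$.* The $i$-th path pops $\Theta'$, and a label tells $\mathcal A'$ which popped letter is $\Theta'_i$. Adam chooses a pair from that letter, and the simulation resumes at the $i$-th hole.

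Choices are made binary by internal nodes, and leaves receive blank children. The acceptance game on this tree is the local game, with entries decided by $\bar X$.

The gadget has $O(N(s)+(s+1)^2)=O(N(s))$ nodes, which is $O(|Reg(u)|)$ by (C1). So the code has length $O(|\Omega(v)|)$. Again by (C1), the data $(q,\beta,\Theta)$ of any summary position involved occupy $O(\log|\Omega(v)|)$ bits. The code can therefore be produced with constantly many counters of logarithmic size. ∎

### 6.3 From local games to an MSO sentence

Assume that every VP-$\mu$ sentence can be evaluated on finite nested trees in LinH. We construct an MSO sentence equivalent to a given automaton $\mathcal A$.

We may restrict ourselves to normal trees. Indeed, subdivide every edge by a node labelled with its tag, making the first half an $int$ edge and keeping the tag on the second half. The result is normal, and it is MSO-interpretable in two copies of the original tree. An automaton on it can simulate each move of $\mathcal A$ in two steps.

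By the assumption, Theorem 2 and Lemma 11, some language $\mathcal L\in\mathrm{LinH}$ contains $w(p,\bar X)$ exactly when $p$ is good for $\bar X$. By Theorem 1(a), $\mathcal L$ is definable in MSO with addition. Take $F$ from Theorem 4 and $eq$ from Lemma 9. Our sentence says that there is a set $C$ satisfying three conditions.

($\beta1$) For the root and for every $v\in C$, the set $\Omega(v)$ is finite, and each of its subsets is related by $eq$ to an initial segment of $\Omega(v)$.

($\beta2$) $C$ satisfies (C1).

($\beta3$) $p_0$ is good for $(Win,\dots,Win)$.

Condition ($\beta1$) is expressible by Lemma 7. Suppose that it holds. Since $eq$ is sound, two subsets of $\Omega(v)$ have equal size iff they are related to the same initial segment. This defines addition for any definable linear order on $\Omega(v)$: we have $x+y=z$ iff $x\leq z$ and the interval $[x,z)$ has as many elements as there are before $y$.

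By Theorem 1, every LinH property of a definable word on $\Omega(v)$ is then expressible. This includes the inequality in ($\beta2$) and the property of being a cell, since both can be tested in logarithmic space.

Suppose that ($\beta2$) holds too. The order and the letters of $w(p,\bar X)$ are definable from $\bar X$ and the cell of $p$. To find the first $\sigma(u)$ nodes of $Reg(u)$, we compare with $win(u)$ inside $\Omega(u)$. So the formula for $\mathcal L$ defines $\Phi$ as a monotone operator on sets of cells. MSO can express least and greatest fixpoints of such operators, so (2) is definable. One more use of the formula for $\mathcal L$, at the root, expresses ($\beta3$).

By Theorem 4 and Lemma 9, some $C$ satisfies ($\beta1$) and ($\beta2$). By Lemma 10, for every such $C$, condition ($\beta3$) holds iff $\mathcal A$ accepts the tree.

This proves that (iii) implies (i) below. Clearly (i) implies (ii), and (ii) implies (iii) by Lemma 1.

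**Theorem 5.** Over ordered nested trees with at most two children per node, the following are equivalent.

(i) Every VP-$\mu$ sentence is equivalent to an MSO sentence.

(ii) Every VP-$\mu$ sentence is equivalent to an MSO sentence on finite nested trees.

(iii) For every VP-$\mu$ sentence, the codes of its finite models form a language in LinH.

Together with Theorem 3 and Lemma 2, this gives:

**Theorem 6.** Over the same class of trees, MSO does not capture VP-$\mu$ if $\mathrm{PH}\neq\mathrm{PSPACE}$. If MSO does not capture VP-$\mu$, then $\mathrm{LinH}\neq\mathrm{ATIME}(n)$, and hence $\mathrm{LinH}\neq\mathrm{DSPACE}(n)$.

## 7 Application

The operators of BCARET quantify over children, abstract successors, and paths made of these steps. They are all MSO-definable. So are past and caller operators, path quantifiers applied to CARET formulas, and fixpoints over sets of nodes. Theorem 3 applies to every combination of them.

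Now let *quantified BCARET* be BCARET closed under negation and under quantification over propositions on the tree. Assume that atomic propositions reveal the tag of the incoming edge and whether a node is a first child. This logic is as expressive as MSO, by the translation used for quantified CTL [14].

In that translation, a node variable becomes a proposition $x$ satisfying

$$EF^gx\wedge\forall p\,\big(EF^g(x\wedge p)\rightarrow AG^g(x\rightarrow p)\big).$$

A tree edge from $x$ to $y$ is expressed by $EF^g(x\wedge EX^gy)$. A jump edge is expressed by $EF^g(x\wedge EX^g\,call\wedge EX^ay)$. Theorems 3 and 5 therefore give:

**Corollary 1.** Unless PH = PSPACE, no extension of BCARET by MSO-definable operators expresses $\varphi_{\rm qbf}$, even on unfoldings of PDSs. Over the trees of Definition 1, quantified BCARET captures VP-$\mu$ iff condition (iii) of Theorem 5 holds.

## 8 Conclusion

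We have proved the conjecture of Alur, Chaudhuri and Madhusudan under the assumption $\mathrm{PH}\neq\mathrm{PSPACE}$. We have not proved it unconditionally. Over ordered nested trees with at most two children per node, we have shown that it is equivalent to a lower bound against the linear-time hierarchy, and that it implies $\mathrm{LinH}\neq\mathrm{ATIME}(n)$. We have also shown that if any such trees separate VP-$\mu$ from MSO, then finite ones do.

Our translation into MSO uses the preorder of the tree, and we do not know whether it extends to unordered trees of unbounded degree. It also remains open whether condition (iii) is equivalent to either of the two collapses.

## References

1. S. Abiteboul and V. Vianu. Computing with first-order logic. *J. Comput. Syst. Sci.*, 1995.
2. E. Alsmann, F. Bruse and M. Lange. Separating the expressive power of propositional dynamic and modal fixpoint logics. arXiv:2108.10490, 2021.
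3. R. Alur, S. Chaudhuri and P. Madhusudan. A fixpoint calculus for local and global program flows. *POPL*, 2006.
4. R. Alur, S. Chaudhuri and P. Madhusudan. Languages of nested trees. *CAV*, pages 329–342, 2006.
5. R. Alur, S. Chaudhuri and P. Madhusudan. Software model checking using languages of nested trees. *ACM TOPLAS*, 2011.
6. R. Alur, K. Etessami and P. Madhusudan. A temporal logic of nested calls and returns. *TACAS*, 2004.
7. R. Axelsson, M. Lange and R. Somla. The complexity of model checking higher-order fixpoint logic. *Log. Methods Comput. Sci.*, 2007.
8. M. Bojańczyk and M. Pilipczuk. Definability equals recognizability for graphs of bounded treewidth. *LICS*, 2016.
9. L. Bozzelli. Alternating automata and a temporal fixpoint calculus for visibly pushdown languages. *CONCUR*, 2007.
10. A. Chandra, D. Kozen and L. Stockmeyer. Alternation. *J. ACM*, 1981.
11. E. A. Emerson and C. Jutla. Tree automata, mu-calculus and determinacy. *FOCS*, 1991.
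12. J. O. Gutsfeld, M. Müller-Olm and B. Nordhoff. A branching time variant of CaRet. *SPIN*, 2018.
13. A. Kartzow. First-order logic on higher-order nested pushdown trees. arXiv:1202.1980, 2012.
14. F. Laroussinie and N. Markey. Quantified CTL: expressiveness and complexity. *Log. Methods Comput. Sci.*, 2014.
15. D. Lokshtanov, M. S. Ramanujan, S. Saurabh and M. Zehavi. Reducing CMSO model checking to highly connected graphs. arXiv:1802.01453, 2018.
16. O. Matz, N. Schweikardt and W. Thomas. The monadic quantifier alternation hierarchy over grids and graphs. *Inf. Comput.*, 2002.
17. M. More and F. Olive. Rudimentary languages and second-order logic. *Math. Log. Q.*, 1997.
18. V. A. Nepomnjaščiĭ. Rudimentary predicates and Turing calculations. *Soviet Math. Dokl.*, 1970.
19. H.-V. Nguyen and T. Touili. Branching temporal logic of calls and returns for pushdown systems. arXiv:1805.04580, 2018.
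20. H. Perfect. Applications of Menger's graph theorem. *J. Math. Anal. Appl.*, 1968.
21. S. Shelah. The monadic theory of order. *Ann. of Math.*, 1975.
22. L. Stockmeyer and A. Meyer. Word problems requiring exponential time. *STOC*, 1973.
23. I. Walukiewicz. Pushdown processes: games and model-checking. *Inf. Comput.*, 2001.
24. C. Wrathall. Rudimentary predicates and relative computation. *SIAM J. Comput.*, 1978.
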